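# A Superpolynomial Lower Bound for Finding Stationary Points of Monotone Mean-Field Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle methods for high-dimensional mean-field games (MFGs) look for stationary points, where no player can improve to first order. For optimal control problems, Yu, Lee, Xie and Cheng proved that their particle-based flow matching scheme reaches squared stationarity error $O(1/N)$ in $N$ iterations, in any dimension and without convexity. They left general games open.

We show that no such polynomial rate holds for Lasry–Lions monotone games, for this scheme or for any algorithm that evaluates the cost locally. Our games have no running cost. Their terminal cost is given by a smooth kernel with Hessian bound $L\in(1,2]$ and oscillation at most $\Delta$. In dimension $O(\log^7N)$, every randomized algorithm with $N$ rounds of $N$ particles is left, on some such game, with squared residual $\Omega((L-1)^2\Delta/\log^{16}N)$, provided the second moment of the initial distribution is below this level. In the same model, polynomially many rounds suffice if the game is potential, or if it is monotone and $L\le1$. The proof uses an antisymmetric interaction that forces every nearly stationary population to carry out a binary search.

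## 1 Introduction

A mean-field game [16, 14] describes a continuum of players, each minimizing a cost that depends on the distribution of the population. In high dimension, even one player cannot in general minimize a nonconvex cost. A realistic goal is then a *stationary point*: a family of trajectories along which the first variation of each player's cost vanishes.

Yu, Lee, Xie and Cheng [23] pursue this goal by alternating a proximal update of the trajectories with a flow matching (FM) step. Suppose that the costs are smooth and independent of the population, that the objective is bounded below, and that the matched velocities are regular. They prove that the squared size of the smallest of $N$ proximal updates is $O(1/N)$ [23, Thm. 4.6]. The bound needs no convexity and does not involve the dimension. They also apply the method to a non-potential game with a kernel coupling, where they monitor a first-order residual. Convergence for general games is stated as an open question.

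Two classical structures make MFGs tractable: a potential, and Lasry–Lions monotonicity. Fictitious play converges under either one [6, 20, 24], and the scheme of [23] is modeled on fictitious play. One may therefore hope that the dimension-free rate extends to both classes. We show that it fails for monotone games, and that no change of algorithm restores it.

Our games have no running cost. The terminal cost is given by a kernel with Hessian bound $L$ and oscillation at most $\Delta$. Our contributions are as follows.

1. **A lower bound for all local algorithms.** Let $L\in(1,2]$, $d\ge C\log^7N$ and $\varepsilon^2=(L-1)^2\Delta/(C\log^{16}N)$. Let the initial distribution have second moment at most $\varepsilon^2/4$. Every randomized algorithm with $N$ rounds of kernel evaluations on $N$ points fails to reach residual $\varepsilon$ on some monotone game (Theorem 4.4). For a standard Gaussian initial distribution, $L=2$ and $\Delta=d^4$, this gives a lower bound of $\exp(\Omega(d^{1/7}))$ evaluations.

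2. **The same bound for the exact scheme.** Theorem 4.5 covers the scheme of [23] with a continuum of particles and any admissible step sizes. It assumes that the scheme starts at rest and that the initial distribution is supported in a ball of radius $\varepsilon/2$.

3. **A separation and a threshold.** In the same model, $O(\Delta/\varepsilon^2)$ evaluations suffice for potential games, and for monotone games with $L\le1$ (Proposition 4.6). These upper bounds use standard arguments. They show that the lower bound separates monotone from potential games, and that the condition $L>1$ is sharp.

### 1.1 Related works

**Algorithms for monotone MFGs.** The guarantees for fictitious play [6, 20, 24] rely on global best responses. For finite state spaces, polynomial rates are available under monotonicity, as are examples with polynomial lower bounds [2]. Those methods work on the whole state space, which is impractical after discretizing $\mathbb R^d$. Particle methods for first-order games have been analyzed under displacement monotonicity [17], a different condition that includes convexity of the individual problem.

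**Particle dynamics in games.** Wang and Chizat [21] prove local convergence of mean-field Langevin dynamics in monotone games. Mourrat and Pillaud-Vivien [18] construct a zero-sum game in which Langevin descent-ascent oscillates forever. This is the closest negative result for populations that we know. It concerns one particular dynamics and gives no bound for other algorithms.

**Complexity of fixed points and min-max problems.** Brouwer fixed points require exponentially many queries [13]. An MFG without monotonicity can encode them by attracting each player to a function of the population mean. General finite-state MFGs are PPAD-complete [22]. Hardness is also known for first-order solutions of min-max problems [10, 3, 4], and for symmetric first-order solutions of antisymmetric objectives [1].

These min-max results concern pure strategies, which correspond to a population concentrated at one point. We allow arbitrary populations. This is the main difficulty: spreading out dilutes local interactions, and an attraction that would prevent spreading violates monotonicity. To our knowledge, no superpolynomial lower bound was previously known for stationarity in monotone MFGs.

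**Lower-bound techniques.** We take the method of hiding a chain along random directions, with a radial truncation against distant queries, from Carmon, Duchi, Hinder and Sidford [7]. In their setting, a chain of length $T$ needs a cost whose oscillation is proportional to $T$. Ours needs only a power of $\log T$. Binary trees have been used to trade length for depth in private counting [11, 8] and in lower bounds for swap regret [9, 19]. The new ingredients here are the kernel of Section 3 and the use of the cancellation in Lemma 4.1.

### 1.2 Notations

We follow the notation of [23]. The norms of $L^2(\mu)$ and $L^2(\mu\otimes[0,1])$ are $\|\cdot\|_\mu$ and $\|\cdot\|_{\mu\otimes[0,1]}$, and $m(\mu):=(\int|x|^2\,d\mu)^{1/2}$. Vectors carry the Euclidean norm $|\cdot|$ and matrices the operator norm $\|\cdot\|$. The letter $C$ denotes absolute constants, which may change from line to line.

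## 2 Preliminaries

In this section we specify the games, the measure of stationarity, and the class of algorithms.

### 2.1 Mean-field games in Lagrangian coordinates

Fix $\mu\in\mathcal P_2(\mathbb R^d)$. Let $C_X$ be the set of $X\in H^1(0,1;L^2(\mu))$ with $X(x,0)=x$. Against a population $\rho$, the cost of $X\in C_X$ is

$$
\mathcal J(X;\rho)=\mathbb E_{x\sim\mu}\Big[\int_0^1\tfrac12|\partial_tX(x,t)|^2\,dt+G[\rho_1](X(x,1))\Big],\qquad G[\nu](x)=\int K(x,y)\,d\nu(y).
$$

This is the model of [23] with $F=0$ and a kernel coupling as in [23, Ex. 5.2].

Let $\mathcal K_d(L,\Delta)$ be the set of $K\in C^\infty(\mathbb R^{2d})$ with

$$
\|\nabla^2K\|\le L,\qquad \sup K-\inf K\le\Delta .
$$

For such a kernel, every $G[\nu]$ is $L$-smooth, and staying at rest is within $\Delta$ of optimal against every population.

The kernel is *monotone* if $\int(G[\nu]-G[\nu'])\,d(\nu-\nu')\ge0$ for all $\nu,\nu'$. It is *potential* if $K(x,y)=U(x)+S(x,y)$ with $S$ symmetric.

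### 2.2 Stationarity and the proximal fixed-point scheme

For $X\in C_X$ and $\rho_t=(X_t)_\#\mu$, the residual of [23, Sec. 6.2], in its continuous form, is

$$
\operatorname{Res}(X)^2=\|\partial_{tt}X\|^2_{\mu\otimes[0,1]}+\|(\partial_tX)_1+\nabla G[\rho_1](X_1)\|_\mu^2 .
$$

We set it to $+\infty$ if $\partial_{tt}X\notin L^2$. It controls a quantity that depends only on the terminal distribution,

$$
\mathcal R(\nu):=\Big(\int|z+\nabla G[\nu](z)|^2\,d\nu(z)\Big)^{1/2}.
$$

Indeed, $X_1=x+(\partial_tX)_1-\int_0^1t\,\partial_{tt}X\,dt$, so the Cauchy–Schwarz inequality gives

$$
\mathcal R(\rho_1)\le\tfrac2{\sqrt3}\operatorname{Res}(X)+m(\mu).\tag{1}
$$

Given $X^{(\ell)}$ with marginals $\rho^{(\ell)}$ and a step size $0<\alpha_\ell<1/L$, the scheme of [23] computes

$$
X^{(\ell+1/2)}=\operatorname*{argmin}_{X\in C_X}\ \mathcal J(X;\rho^{(\ell)})+\frac1{2\alpha_\ell}\|X-X^{(\ell)}\|_*^2,\tag{2}
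$$

where $\|Y\|_*^2:=\|Y\|^2_{\mu\otimes[0,1]}+\|Y_1\|^2_\mu$. Flow matching and resampling then produce $X^{(\ell+1)}\in C_X$. We use only that this step preserves marginals:

$$
(X^{(\ell+1)}_t)_\#\mu=(X_t^{(\ell+1/2)})_\#\mu\quad\text{for all }t.\tag{3}
$$

This holds under the regularity assumption of [23, Thm. 4.6], and also when FM is skipped.

If $K$ does not depend on $y$, $X^{(0)}(x,t)=x$ and $\alpha_\ell=\alpha$, that theorem gives

$$
\min_{\ell<N}\|X^{(\ell+1/2)}-X^{(\ell)}\|_*^2\le\frac{2\alpha\Delta}N.\tag{4}
$$

### 2.3 Local algorithms

**Definition 2.1.** A *local algorithm with budget $N$* knows $\mu$, $L$ and $\Delta$, and runs for at most $N$ rounds. In each round it chooses at most $N$ points of $\mathbb R^d$. It receives the value and all derivatives of $K$ at every ordered pair of these points, including the diagonal pairs. Finally, it outputs some $X\in C_X$. Each choice is a measurable function of the earlier answers and a random seed.

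Computation between rounds is unrestricted. In particular, training a neural network, resampling particles and reweighting them are free. Algorithm 1 of [23], with at most $N/2$ particles and $N$ particle gradient steps, is of this form.

## 3 Construction

We hide a chain of $T=2^D-1$ directions, each of which must be reached before the next can be seen. Rewarding progress along all of them would make the kernel of size $T$. Instead, each pair of players runs a binary search for the front of the chain, and interacts only through the $D$ directions that the search visits.

### 3.1 Keys and flags

Let $u_1,\dots,u_T\in\mathbb R^d$ be unit vectors, called *keys*, and let $R\ge1$. Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. Define

$$
P(x)=\psi(|x|^2/R^2)\,x,\qquad \beta(s)=\begin{cases}e^{-1/(1-s)},&s<1,\\0,&s\ge1.\end{cases}
$$

Then $|P|\le2R$, and $P(x)=x$ for $|x|\le R$. The function $\beta$ is smooth with bounded derivatives, and

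$$
0\le\beta<1,\qquad -1\le\beta'\le0,\qquad \beta(s)=(1-s)^2|\beta'(s)|.\tag{5}
$$

Set

$$
s_i(x)=\langle u_i,P(x)\rangle,\qquad b_i(x)=\beta(s_i(x)).
$$

We say that *flag $i$ is on* at $x$ if $b_i(x)\le e^{-6}$, that is, if $s_i(x)\ge5/6$. It is *off* if $b_i(x)\ge e^{-5}$. A flag may be neither on nor off.

Two players $x,y$ read flag $i$ jointly through the product $p_i=b_i(x)b_i(y)$. Fix smooth functions $a,\phi:\mathbb R\to[0,1]$ with

$$
a(p)=\begin{cases}1,&p\le e^{-12},\\0,&p\ge e^{-10},\end{cases}\qquad\phi(p)=\begin{cases}1,&p\le e^{-5},\\0,&p\ge e^{-4}.\end{cases}
$$

The thresholds give three properties.

- **(G1)** If flag $i$ is on at both points, then $a(p_i)=1$. If it is off at both, then $a(p_i)=0$.
- **(G2)** Unless flag $i$ is off at both points, $\phi(p_i)=1$.
- **(G3)** If $s_i(x)<1/2$ and $s_i(y)<1/2$, then $p_i>e^{-4}$, so $a$ and $\phi$ vanish near $p_i$.

### 3.2 A binary search run by two players

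Given $p\in[0,1]^T$, start from the interval $(l,r)=(0,2^D)$. While $r-l\ge2$, *visit* $i=(l+r)/2$. Then replace $(l,r)$ by $(i,r)$ with probability $a(p_i)$, and by $(l,i)$ otherwise. The search takes $D$ steps.

Let $\chi_i(p)$ be the probability of visiting $i$. It is a product of factors $a(p_j)$ or $1-a(p_j)$ over the strict ancestors $j$ of $i$ in the search tree. With the convention $p_0=0$, put

$$
g_i(p)=\chi_i(p)\big(\phi(p_i)+\phi(p_{i-1})\big),\qquad H(b,b')=\sum_{i=1}^Tg_i(b_1b_1',\dots,b_Tb_T')\,(b_i-b_i').\tag{6}
$$

The term $\phi(p_i)$ pushes both players to turn flag $i$ on once either of them has started to. The term $\phi(p_{i-1})$ passes this push along the chain. The kernel

$$
Q(x,y)=H(b(x),b(y))
$$

is smooth and antisymmetric. It has $2^D-1$ terms, but its norms are polynomial in $D$.

**Lemma 3.1.** There is an absolute constant $C_0\ge1$ such that, for all $D$, $d$, $R\ge1$, all keys, and all $b,b'\in[0,1]^T$,

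$$
\max_i|\partial_{b_i}H|\le C_0D,\qquad\sum_i|\partial_{b_i}H|\le C_0D^2,
$$

$$
|Q|\le2D,\qquad|\nabla Q|\le C_0D^2,\qquad\|\nabla^2Q\|\le C_0D^3 .
$$

The proof is in Appendix A.1.

### 3.3 The game

Given $L\in(1,2]$, set

$$
\kappa=\frac1{24e^6D},\qquad R=\frac{8C_0D^2}\kappa,\qquad\theta=\frac{L-1}{8C_0D^3},\qquad\varepsilon_0=\frac{\theta\kappa}4\sqrt{\frac\kappa{C_0D}}\le\frac{\theta\kappa}8 .\tag{7}
$$

We call the keys *separated* if $|\langle u_i,u_j\rangle|\le1/R$ for all $i\ne j$.

Fix a smooth nondecreasing function $h$ on $[0,\infty)$ that equals $r^2/2$ on $[0,1]$, is constant on $[4,\infty)$, and has $|h''|\le1$. Then $0\le h'(r)\le r$ and $0\le h\le8$. The hard kernel is

$$
K(x,y)=V(x)+\theta Q(x,y),\qquad V(x)=-(1-\theta\kappa)R^2\,h(|x|/R).\tag{8}
$$

The potential $V$ cancels most of the restoring force of the kinetic energy. It satisfies $\|\nabla^2V\|\le1$ and

$$
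z+\nabla V(z)=\lambda(z)z,\qquad\lambda(z)\ge\theta\kappa,\qquad\lambda(z)=\theta\kappa\ \text{ for }|z|\le R.\tag{9}
$$

Since $Q$ is antisymmetric, $K$ is monotone. By Lemma 3.1 and (7), for every choice of keys,

$$
K\in\mathcal K_d(L,9R^2),\qquad\frac{9R^2}{\varepsilon_0^2}\le\frac{CD^{16}}{(L-1)^2},\qquad R^2D\le CD^7.\tag{10}
$$

## 4 Theory

We first show that every nearly stationary population has reached the last key. We then show that reaching it takes exponentially many rounds in $D$. All proofs are in Appendix A.

### 4.1 Nearly stationary populations

For $\nu\in\mathcal P_2(\mathbb R^d)$, define

$$
\Phi(x)=\int Q(x,y)\,d\nu(y),\qquad f_i(x)=\int\partial_{b_i}H(b(x),b(y))\,d\nu(y).
$$

Thus $G[\nu]=V+\theta\Phi$. For $|x|<R$ we have $\nabla\Phi=\sum_jf_j\beta'(s_j)u_j$. If the keys are separated, Lemma 3.1 gives

$$
\big|\langle u_i,\nabla\Phi(x)\rangle-\beta'(s_i(x))f_i(x)\big|\le\frac{C_0D^2}R=\frac\kappa8\qquad\text{for }|x|<R.\tag{11}
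$$

Besides the intended push $g_i$, the function $f_i$ contains derivatives of the search probabilities. These have no sign, and they can exceed the intended push. Because flags are read through products, however, they cancel in a weighted average over the population.

**Lemma 4.1.** For every $\nu$ and every $i$,

$$
\int b_if_i\,d\nu=\frac12\iint g_i(p)\,\big(b_i(x)+b_i(y)\big)\,d\nu(x)\,d\nu(y).
$$

Stationarity makes the left side small. The integrand on the right is nonnegative, and it is bounded away from zero on pairs that disagree about a flag they are sure to visit. Most of the population must therefore follow a single path in the search tree. Only the last path can be stationary.

**Lemma 4.2.** Let the keys be separated. If $\nu\in\mathcal P_2(\mathbb R^d)$ satisfies $\mathcal R(\nu)\le2\varepsilon_0$ for the kernel (8), then $\nu(\{s_T\ge5/6\})\ge1/2$.

### 4.2 Lower bounds on the convergence rate

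For $0\le n<T$, define $Q_n$ in the same way as $Q$, but with $p_i$ replaced by $1$ for every $i>n$.

**Lemma 4.3.** The kernel $Q_n$ depends only on the keys $u_1,\dots,u_{n+1}$. Suppose that $s_i(x)<1/2$ and $s_i(y)<1/2$ for all $i>n$. Then $Q=Q_n$ near $(x,y)$, and $\partial_{b_i}H(b(x),b(y))=0$ for all $i>n+1$.

Choosing the keys at random now gives the main result.

**Theorem 4.4.** There is an absolute constant $C\ge1$ with the following property. Let $L\in(1,2]$, $\Delta>0$ and $N\ge2$, and suppose that

$$
d\ge C\log^7N,\qquad0<\varepsilon^2\le\frac{(L-1)^2\Delta}{C\log^{16}N}.\tag{12}
$$

Let $m(\mu)\le\varepsilon/2$. For every local algorithm with budget $N$, there is a monotone kernel in $\mathcal K_d(L,\Delta)$ on which the output satisfies

$$
\mathbb P\big(\operatorname{Res}(X)\le\varepsilon\big)\le1/N .
$$

The task always has a solution, since some $X$ has residual at most $m(\mu)$ (Appendix A.7).

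As an example, take $\mu=\mathcal N(0,I_d)$ with $d\ge8$, and $L=2$, $\Delta=d^4$, $\varepsilon=2\sqrt d$. The hypotheses then hold whenever $2\le N\le\exp((d/C)^{1/7})$.

Strict monotonicity does not help. Adding $\delta e^{-|x-y|^2}$ makes the kernel strictly monotone and changes $L$, $\Delta$ and the residual by $O(\delta)$. Theorem 4.4 therefore holds for strictly monotone kernels, with a larger $C$.

The exact scheme uses a continuum of particles, so Definition 2.1 does not cover it. We treat it by a comparison principle.

**Theorem 4.5.** Let $L,\Delta,N,d,\varepsilon$ be as in Theorem 4.4. There is a monotone kernel in $\mathcal K_d(L,\Delta)$ with the following property. Let $\mu$ be supported in $\{|x|\le\varepsilon/2\}$, and let $X^{(0)}(x,t)=x$. Every sequence satisfying (2) and (3), with any step sizes $\alpha_\ell\in(0,1/L)$, obeys

$$
\operatorname{Res}(X^{(\ell+1/2)})>\varepsilon,\qquad\|X^{(\ell+1/2)}-X^{(\ell)}\|_*>\frac{\alpha_\ell\,\varepsilon}2\qquad\text{for all }0\le\ell<N.
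$$

In particular, fix $L\in(1,2]$ and $\alpha<1/L$. On monotone games, (4) remains false if its right side is replaced by $c\Delta d^qN^{-r}$, for any constants $c,q,r>0$.

### 4.3 Role of the assumptions

The hard kernels must be non-potential, and they must have $L>1$.

**Proposition 4.6.** Let $N\ge2$. Consider either the potential kernels in $\mathcal K_d(2,\Delta)$ or the monotone kernels in $\mathcal K_d(1,\Delta)$. For each class, a deterministic local algorithm with $N$ rounds of one point achieves

$$
\operatorname{Res}(X)\le17\sqrt{\Delta/N}+m(\mu).
$$

Thus, when $m(\mu)\le\varepsilon/2$, residual $\varepsilon$ takes $O(1+\Delta/\varepsilon^2)$ evaluations in these two classes. For monotone kernels with a fixed $L>1$, it takes $\exp(\Omega((\Delta/\varepsilon^2)^{1/16}))$ evaluations in high dimension. The value $L=1$ is the largest for which the kinetic energy guarantees that each player's problem is convex.

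## 5 Discussion

A dimension-free polynomial rate for non-potential games requires more than smoothness, boundedness and Lasry–Lions monotonicity. Several questions remain.

First, the hard game depends on $N$. We rule out uniform rates, but we do not exhibit a single game on which the scheme never converges. Second, the exponents $7$ and $16$ are not optimized, and we do not know whether monotone games admit any dimension-free upper bound. Third, the initial distribution must be narrow compared with $\sqrt\Delta$. It would be interesting to treat a standard Gaussian with $\Delta$ fixed. Finally, the result does not apply to algorithms that are given global best responses, or to the relaxed optimal transport problem of [23], which is a potential game.

## A Proofs

### A.1 Proof of Lemma 3.1

For a function $f$ of $(b,b')$, let $[f]_k$ be the sum of the absolute values of all its ordered partial derivatives of order $k$ at a given point. Then

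$$
[fg]_1\le[f]_1|g|+|f|[g]_1,\qquad[fg]_2\le[f]_2|g|+2[f]_1[g]_1+|f|[g]_2 .
$$

Let $I_n$ be the set of nodes at depth $n\in\{0,\dots,D-1\}$ of the search tree. Then $\sum_{i\in I_n}\chi_i=1$. Put $S_k(n)=\sum_{i\in I_n}[\chi_i]_k$, so that $S_1(0)=S_2(0)=0$.

The two children of $i$ have weights $\chi_ia(b_ib_i')$ and $\chi_i(1-a(b_ib_i'))$. Since $[a(b_ib_i')]_k\le C$ for $k=1,2$, adding the two children gives

$$
S_1(n+1)\le S_1(n)+C,\qquad S_2(n+1)\le S_2(n)+CS_1(n)+C.
$$

Hence $S_1(n)\le CD$ and $S_2(n)\le CD^2$.

For a fixed $j$, the variable $b_j$ affects only the decision at node $j$. The conditional probabilities below each child of $j$ sum to one at every depth. Therefore

$$
\sum_{i\in I_n}|\partial_{b_j}\chi_i|\le2\sup|a'| .
$$

Write $H=\sum_i\chi_ic_i$, where $c_i=(\phi(p_i)+\phi(p_{i-1}))(b_i-b_i')$. We have $|c_i|\le2$ and $[c_i]_1,[c_i]_2\le C$. Only $c_j$ and $c_{j+1}$ depend on $b_j$. Summing over the $D$ depths yields

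$$
|H|\le2D,\qquad|\partial_{b_j}H|\le CD,\qquad[H]_1\le CD^2,\qquad[H]_2\le CD^3 .
$$

Finally, $|\nabla s_i|\le C$ and $\|\nabla^2s_i\|\le C/R\le C$ in every dimension. Thus $|\nabla b_i|\le C$ and $\|\nabla^2b_i\|\le C$. The chain rule gives $|\nabla Q|\le C[H]_1$ and $\|\nabla^2Q\|\le C([H]_1+[H]_2)$. ∎

### A.2 Proof of Lemma 4.1

Differentiate (6) and use $b_i\,\partial p_i/\partial b_i=p_i$:

$$
b_i\,\partial_{b_i}H(b,b')=g_i(p)\,b_i+p_i\sum_j\partial_{p_i}g_j(p)\,(b_j-b_j').
$$

Exchanging $b$ and $b'$ leaves $p$ unchanged, so the last term changes sign. It is bounded, and hence its integral against $\nu\otimes\nu$ is zero. Symmetrizing the first term gives the claim. ∎

### A.3 Proof of Lemma 4.2

*Step 1: a consequence of stationarity.* Let

$$
q(z)=\theta^{-1}\big(z+\nabla G[\nu](z)\big)=\theta^{-1}\lambda(z)z+\nabla\Phi(z),\qquad S=\{|q|\le\kappa/2\}.
$$

By hypothesis, $\|q\|_\nu\le2\varepsilon_0/\theta$. Chebyshev's inequality and (7) give $\nu(S^c)\le\kappa/(C_0D)$.

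Let $z\in S$. By (9) and Lemma 3.1,

$$
\kappa|z|\le\kappa/2+C_0D^2=\kappa/2+\kappa R/8 .
$$

So $|z|<R$, and $q(z)=\kappa z+\nabla\Phi(z)$. Taking the inner product with $u_i$ and using (11), we get $|\kappa s_i+\beta'(s_i)f_i|\le\kappa$ at $z$. Since $\beta'\le0$, this implies

$$
|\beta'(s_i)|f_i\le\kappa(1+s_i).
$$

If $s_i<1$, then (5) gives

$$
b_if_i\le\kappa(1-s_i)^2(1+s_i)\le2\kappa .
$$

If $s_i\ge1$, then $b_if_i=0$.

On $S^c$ we use $b_if_i\le C_0D$. Altogether, $\int b_if_i\,d\nu\le3\kappa$. By Lemma 4.1,

$$
\iint g_i(p)\big(b_i(x)+b_i(y)\big)\,d\nu(x)\,d\nu(y)\le6\kappa=\frac{e^{-6}}{4D}\qquad\text{for every }i.\tag{13}
$$

*Step 2: most of the population follows one search path.* For $n=0,\dots,D$, we construct a Borel set $A_n$ and an interval $(l_n,r_n)$ with three properties:

- $\nu(A_n)\ge1-n/(2D)$.
- For every pair in $A_n\times A_n$, the search reaches $(l_n,r_n)$ after $n$ steps with probability one.
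- Throughout $A_n$, flag $l_n$ is on unless $l_n=0$, and flag $r_n$ is off unless $r_n=2^D$.

Start with $A_0=\mathbb R^d$ and $(l_0,r_0)=(0,2^D)$. Given $A_n$ with $n<D$, let $i=(l_n+r_n)/2$. Then $\chi_i=1$ on $A_n\times A_n$. Let $A^+$ and $A^-$ be the subsets of $A_n$ where flag $i$ is on and off, respectively.

Consider a pair in $A_n\times A_n$ that lies in neither $A^+\times A^+$ nor $A^-\times A^-$. The flag is not off at both points, so $g_i\ge1$ by (G2). It is not on at both points, so $b_i(x)+b_i(y)\ge e^{-6}$. The integrand in (13) is nonnegative everywhere, and therefore

$$
\nu(A_n)^2-\nu(A^+)^2-\nu(A^-)^2\le\frac1{4D}.
$$

Let $A_{n+1}$ be whichever of $A^+$ and $A^-$ has more mass. We have $\nu(A^+)^2+\nu(A^-)^2\le\nu(A_{n+1})\nu(A_n)$ and $\nu(A_n)\ge1/2$. Hence

$$
\nu(A_{n+1})\ge\nu(A_n)-\frac1{2D}.
$$

Take the next interval to be $(i,r_n)$ if $A_{n+1}=A^+$, and $(l_n,i)$ otherwise. The second property follows from (G1), and the third holds by construction.

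*Step 3: the path ends at the last key.* Write $(l_D,r_D)=(r-1,r)$, and suppose that $r\le T$. Then $r$ was visited, so $\chi_r=1$ on $A_D\times A_D$. On this set we also have $\phi(p_{r-1})=1$. This follows from (G2) if $r>1$, and from $p_0=0$ if $r=1$.

Thus $g_r\ge1$ on $A_D\times A_D$. Since flag $r$ is off on $A_D$, the left side of (13) for $i=r$ is at least

$$
2e^{-5}\nu(A_D)^2\ge e^{-5}/2 .
$$

This contradicts (13). Hence $r=2^D$ and $l_D=T$. Flag $T$ is therefore on throughout $A_D$, and $\nu(A_D)\ge1/2$. ∎

### A.4 Proof of Lemma 4.3

Replace $p_i$ by $1$ for all $i>n$. Then every $g_i$ depends only on $p_1,\dots,p_n$. Since $\phi(1)=0$, we also have $g_i=0$ for $i>n+1$. The resulting sum (6) involves only $b_i$ and $b_i'$ with $i\le n+1$.

Under the stated hypothesis, (G3) shows that this replacement does not change $H$ near $(b(x),b(y))$. Both remaining claims follow. ∎

### A.5 Proof of Theorem 4.4

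*Normalization.* Let $D=\lceil\log_2(N+2)\rceil$. Then $N<T$ and $D\le C\log N$.

Dilate $\mu$ and all trajectories by a factor $\sigma$, and replace $K$ by $\sigma^2K(x/\sigma,y/\sigma)$. This preserves monotonicity, the Hessian bound and the scheme (2)–(3). It multiplies residuals by $\sigma$ and the oscillation by $\sigma^2$.

Take $\sigma=\varepsilon/\varepsilon_0$. If the constant in (12) is large enough, (10) shows that the dilated kernel (8) lies in $\mathcal K_d(L,\Delta)$ and that $d\ge160R^2D$. We may therefore work with the kernel (8), with $\varepsilon=\varepsilon_0$ and $m(\mu)\le\varepsilon_0/2$.

For separated keys, (1) and Lemma 4.2 give

$$
\operatorname{Res}(X)\le\varepsilon_0\quad\Longrightarrow\quad\rho_1(\{s_T\ge5/6\})\ge1/2.\tag{14}
$$

*Random keys.* Draw the keys independently and uniformly from $\{\pm d^{-1/2}\}^d$. For fixed $w\ne0$ and $t>0$, Hoeffding's inequality [5] states that

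$$
\mathbb P(\langle u_i,w\rangle\ge t)\le\exp\big(-dt^2/(2|w|^2)\big).
$$

Since $|P|\le2R$, every fixed $z$ satisfies

$$
\mathbb P\big(s_i(z)\ge1/2\big)\le e^{-d/(32R^2)}\le e^{-5D}.\tag{15}
$$

By the same inequality, the keys fail to be separated with probability at most $T^2e^{-d/(2R^2)}\le T^2e^{-5D}$.

*A simulated run.* Fix the seed of the algorithm. Answer round $n$ with the kernel $V+\theta Q_{n-1}$, and let the algorithm act in some fixed way if the answers are inconsistent. By Lemma 4.3, the points of round $n$ depend only on $u_1,\dots,u_{n-1}$. The output depends only on $u_1,\dots,u_N$.

Apply (15) and a union bound. Outside an event of probability $T^3e^{-5D}$, every point $z$ of every round $n$ satisfies $s_i(z)<1/2$ for all $i\ge n$. In that case, Lemma 4.3 shows that all simulated answers equal the true ones. By induction on the rounds, the simulated and true runs coincide.

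The terminal distribution $\rho_1$ of the simulated output is independent of $u_T$. By (15) and Fubini's theorem, the expectation of $\rho_1(\{s_T\ge5/6\})$ is at most $e^{-5D}$. By Markov's inequality, this mass reaches $1/2$ with probability at most $2e^{-5D}$.

By (14), the true run therefore succeeds with probability at most

$$
(T^3+T^2+2)e^{-5D}\le8^De^{-5D}\le2^{-D}\le1/N .
$$

This holds for every seed. Averaging over the seed, we find a choice of keys for which the success probability is at most $1/N$. By (10), the corresponding kernel belongs to the required class. ∎

### A.6 Proof of Theorem 4.5

Normalize as in Appendix A.5. Fix separated keys, which exist because $T^2e^{-5D}<1$. For $M\ge1/4$, let $\sigma_M(t)=(1-t)\varepsilon_0+tM$.

We prove by induction on $\ell$ that, for every $t$, the measure $\rho_t^{(\ell)}$ is concentrated on

$$
B_t^\ell=\big\{z:\ |z|\le\sigma_{R/2}(t),\ \ \langle u_i,z\rangle\le\sigma_{1/4}(t)\text{ for all }i>\ell\big\}.
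$$

This holds for $\ell=0$. Assume it for some $\ell<N$, and write $\alpha=\alpha_\ell$. By continuity in time, $\gamma^0(t):=X^{(\ell)}(x,t)$ lies in $B_t^\ell$ for all $t$, for $\mu$-a.e. $x$. Define $\Phi$ and $f_i$ using $\nu=\rho_1^{(\ell)}$.

Problem (2) splits into one strongly convex problem for each $x$. Its solution $\gamma=X^{(\ell+1/2)}(x,\cdot)$ satisfies $\gamma(0)=x$ and

$$
\ddot\gamma=\frac{\gamma-\gamma^0}\alpha,\qquad\dot\gamma(1)+\nabla V(\gamma(1))+\theta\nabla\Phi(\gamma(1))+\frac{\gamma(1)-\gamma^0(1)}\alpha=0.\tag{16}
$$

*A comparison principle.* Let $\xi$ be a unit vector with $\langle\xi,\gamma^0\rangle\le\sigma_M$ on $[0,1]$. Put $w=\langle\xi,\gamma\rangle-\sigma_M$. We claim that

$$
\max_{[0,1]}w\le\Big(\varepsilon_0+\theta\,|\langle\xi,\nabla\Phi(\gamma(1))\rangle|-\theta\kappa M\Big)_+.\tag{17}
$$

We have $w(0)\le0$ and $\ddot w\ge w/\alpha$, so $w$ is convex wherever it is positive. If the set $\{w>0\}$ is nonempty, it must therefore be an interval $(t_0,1]$ with $w(t_0)=0$. Convexity then gives $\max w=w(1)$ and $\dot w(1)\ge w(1)$.

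Take the inner product of the boundary condition in (16) with $\xi$. Using (9) with $\lambda=\lambda(\gamma(1))$, and $\alpha<1$, we obtain

$$
\begin{aligned}
0&\ge\big(w(1)+M-\varepsilon_0\big)+(\lambda-1)\big(w(1)+M\big)+\theta\langle\xi,\nabla\Phi(\gamma(1))\rangle+\frac{w(1)}\alpha\\
&\ge\theta\kappa M-\varepsilon_0+\theta\langle\xi,\nabla\Phi(\gamma(1))\rangle+w(1).
\end{aligned}
$$

This proves (17).

*The induction step.* We apply (17) three times, recalling that $\varepsilon_0\le\theta\kappa/8$.

1. Take any unit vector $\xi$ and $M=R/2$. Since $|\nabla\Phi|\le\kappa R/8$, the right side of (17) is zero. Hence $|\gamma|\le\sigma_{R/2}$, and in particular $|\gamma(1)|<R$.

2. Take $\xi=u_i$ with $i>\ell$, and $M=1/4$. The right side is at most $\theta C_0D^2\le1/8$, so $s_i(\gamma(1))\le3/8$. Also, $s_i\le1/4$ holds $\rho_1^{(\ell)}$-a.e. for these $i$. Lemma 4.3 then gives $f_i(\gamma(1))=0$ for all $i>\ell+1$.

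3. Take $\xi=u_i$ with $i>\ell+1$, and $M=1/4$. By (11) and the previous item, $|\langle u_i,\nabla\Phi(\gamma(1))\rangle|\le\kappa/8$. The right side of (17) is again zero.

Thus $\gamma(t)\in B_t^{\ell+1}$ for all $t$. By (3), $\rho_t^{(\ell+1)}$ is concentrated on $B_t^{\ell+1}$. This completes the induction.

*Conclusion.* For $\ell<N$ we have $\ell+1<T$. The terminal distribution of $X^{(\ell+1/2)}$ is therefore concentrated on $\{s_T\le1/4\}$. By (14), $\operatorname{Res}(X^{(\ell+1/2)})>\varepsilon_0$.

Let $\delta=\|X^{(\ell+1/2)}-X^{(\ell)}\|_*$. By (16), the residual of $X^{(\ell+1/2)}$ computed with the old population $\rho_1^{(\ell)}$ equals $\delta/\alpha$. Replacing the old population by the new one changes $\nabla G$ by at most $L\delta$ at every point. Therefore

$$
\varepsilon_0<\operatorname{Res}(X^{(\ell+1/2)})\le\frac\delta\alpha+L\delta\le\frac{2\delta}\alpha .
$$

This is the second inequality of the theorem. ∎

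### A.7 Proof of Proposition 4.6

For $K\in\mathcal K_d(L,\Delta)$, let $A(z)=z+\nabla_xK(z,z)$. This map is $(1+2L)$-Lipschitz, and one round evaluates it. The trajectories $X(x,t)=(1-t)x+tz$ satisfy

$$
\operatorname{Res}(X)\le|A(z)|+m(\mu).
$$

It therefore suffices to make $|A(z)|$ small.

Smoothness gives $|\nabla K|^2\le2L(K-\inf K)\le2L\Delta$. By Brouwer's theorem, $A$ has a zero $z^*$ with $|z^*|^2\le2L\Delta$. This holds for every $L$, and it proves the existence claim after Theorem 4.4.

*Potential kernels.* Let $K(x,y)=U(x)+S(x,y)$ and $L\le2$. Then $A=\nabla E$, where

$$
E(z)=\tfrac12\big(|z|^2+U(z)+K(z,z)\big).
$$

Since $U(x)-U(y)=K(x,y)-K(y,x)\le\Delta$, we have $E(0)-\inf E\le\Delta$. A gradient step of size $1/5$ lowers $E$ by at least $|A|^2/10$. Starting from $0$, one of the first $N$ iterates has $|A|^2\le10\Delta/N$.

*Monotone kernels with $L\le1$.* Apply monotonicity to $\delta_{z+t\xi}$ and $\delta_z$, divide by $t^2$, and let $t\to0$. This gives $\langle\nabla^2_{xy}K(z,z)\xi,\xi\rangle\ge0$. Also $I+\nabla_{xx}^2K\succeq0$. Hence $A$ is a monotone, $3$-Lipschitz map.

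For a monotone $M$-Lipschitz map, the extragradient iteration $z_{n+1}=z_n-\tau A(z_n-\tau A(z_n))$ satisfies [15, 12]

$$
|z_{n+1}-z^*|^2\le|z_n-z^*|^2-\tau^2(1-\tau^2M^2)|A(z_n)|^2 .
$$

Take $M=3$, $\tau=1/6$ and $z_0=0$. Each iteration uses two rounds, so

$$
\min_{n<\lfloor N/2\rfloor}|A(z_n)|^2\le\frac{96\Delta}{\lfloor N/2\rfloor}\le\frac{288\Delta}N .
$$

In both cases, the best iterate has $|A(z)|\le17\sqrt{\Delta/N}$. ∎
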